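# An Elementary Proof of the Statistical Rate for One Bit Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the rank constrained maximum likelihood estimator for one bit matrix completion. Ni and Gu showed that its error is $\mathcal O(\sqrt{rn\log(n)/|\Omega|})$, where $r$ is the rank, $n$ the larger dimension and $|\Omega|$ the number of observations. We give a self-contained proof of about one page, whose only probabilistic tools are Markov's inequality and a union bound. It improves the failure probability from $\mathcal O(1/n)$ to $n^{-rn}$ and also covers approximate minimizers. We further show that the linear convergence claims accompanying the original theorem are false as stated.

## 1 Introduction

One bit matrix completion asks for a low-rank matrix, given noisy signs of a random subset of its entries. Davenport et al. [6] introduced the problem and analyzed maximum likelihood under a nuclear norm constraint. Cai and Zhou [5] used a max norm constraint, and Bhaskar and Javanmard [3] an exact rank constraint. For the rank constrained estimator under uniform sampling, Ni and Gu [11, Theorem 3.3] obtained the rate $\sqrt{rn\log(n)/|\Omega|}$, which is minimax optimal up to the logarithm [8, Theorem 3]. This is the theorem we reprove.

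The proof in [11] treats the noise and the sampling separately. After a Taylor expansion, it controls the noise through the spectral norm of a random gradient matrix. It then passes from the observed entries to all entries by the restricted strong convexity theorem of Negahban and Wainwright [10], in three cases. That theorem is itself proved by peeling, discretization, contraction and matrix concentration. The analysis of the nuclear norm penalized estimator by Klopp et al. [8] likewise needs spectral norm bounds and a uniform deviation inequality.

In this paper, we handle the noise and the sampling in a single expectation. For a fixed candidate matrix, the mean of the square root of the likelihood ratio is exponentially small in the squared Frobenius error over *all* entries. A union bound over a grid of factors then finishes the proof. None of the tools in the previous paragraph is needed, apart from the discretization.

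The ingredients are classical. Applying Markov's inequality to the root likelihood ratio is standard in density estimation; see Barron and Cover [2], and Wong and Shen [13] for a general theory based on chaining. The closest earlier work is that of Soni et al. [12], who combine Hellinger affinities with quantized factors for matrix completion, including the one bit case. They bound the expected error of a penalized estimator restricted to a grid, and they treat the random sample set by a separate Bernstein-type argument. Averaging jointly over index and observation appears in the analysis of fractional posteriors [1, 9]. Our contribution is to turn these ideas into a direct, high probability proof for the exact estimator of [11].

Section 2 recalls the model, the estimator and the algorithm. Section 3 states the results and Section 4 proves them. Section 5 gives two counterexamples, which the proof does not use. Section 6 concludes.

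**Notation** Throughout, $1\le r\le m\le n$ and $n\ge2$, and logarithms are natural. We write $\|\mathbf X\|_F$ for the Frobenius norm and $\|\mathbf X\|_\infty=\max_{i,j}|X_{ij}|$. The $k\times k$ all-ones matrix is $\mathbf J_k$.

## 2 The Estimator and Algorithm

This section fixes the setting, which is that of [11].

### 2.1 Probabilistic Models

For some $\alpha>0$, the unknown matrix $\mathbf X^*$ lies in
$$\mathcal C(\alpha,r)=\{\mathbf X\in\mathbb R^{m\times n}:\ \|\mathbf X\|_\infty\le\alpha,\ \operatorname{rank}(\mathbf X)\le r\}.$$
We allow each of the usual meanings of uniform sampling with sample size $0<N\le mn$:

- (a) each entry belongs to $\Omega$ independently with probability $N/(mn)$;
- (b) $\Omega$ is a list of $N$ independent uniform entries;
- (c) $\Omega$ is a uniformly random set of $N$ entries.

Conditioning (a) on $|\Omega|$ gives (c), so in (a) our bounds also hold with the realized $|\Omega|$ in place of $N$.

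Given a link function $p$, put $p_{+1}=p$ and $p_{-1}=1-p$. Conditionally on $\Omega$, we observe independent signs, one for each member of $\Omega$, with
$$\mathbb P(Y_{ij}=y)=p_y(X^*_{ij}),\qquad y=\pm1 .$$

### 2.2 Constrained Maximum Likelihood Estimator

The estimator $\widehat{\mathbf X}$ is any minimizer over $\mathcal C(\alpha,r)$ of
$$f_\Omega(\mathbf X)=-\sum_{(i,j)\in\Omega}\log p_{Y_{ij}}(X_{ij}).$$
We measure the error of a matrix by
$$d(\mathbf X)=\|\mathbf X-\mathbf X^*\|_F/\sqrt{mn}.$$

To approximate $\widehat{\mathbf X}$, Algorithm 1 of [11] starts from $\mathbf X^0=\mathbf 0$. Each step rescales the current iterate and adds a rank one matrix, keeping all entries in $[-\alpha,\alpha]$. We use only the consequence that $\mathbf X^t\in\mathcal C(\alpha,t)$.

## 3 Main Theory

We need two of the three conditions in [11, Assumption 3.2]. The third, an upper bound $(-\log p_y)''\le\mu_\alpha$, is not required.

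**Assumption 3.1.** On $[-\alpha,\alpha]$, the function $p$ is twice differentiable with values in $(0,1)$, and there are $\gamma_\alpha,L_\alpha>0$ such that
$$\frac{p'^2}{p^2}-\frac{p''}{p}\ge\gamma_\alpha,\qquad \frac{p'^2}{(1-p)^2}+\frac{p''}{1-p}\ge\gamma_\alpha,\qquad \frac{|p'|}{p(1-p)}\le L_\alpha .$$

**Theorem 3.2 (Statistical error).** Let Assumption 3.1 hold and let $\mathbf X^*\in\mathcal C(\alpha,r)$. With probability at least $1-n^{-rn}$, every $\mathbf X\in\mathcal C(\alpha,r)$ satisfies
$$d(\mathbf X)^2\le\frac{12}{\gamma_\alpha N}\Big(27\,rn\log n+\alpha L_\alpha+f_\Omega(\mathbf X)-f_\Omega(\mathbf X^*)\Big).\tag{3.1}$$
On the same event,
$$\frac{\|\widehat{\mathbf X}-\mathbf X^*\|_F}{\sqrt{mn}}\le\frac{10L_\alpha}{\gamma_\alpha}\sqrt{\frac{rn\log n}{N}}.\tag{3.2}$$

**Remark 3.3.** Theorem 3.3 of [11] is (3.2) with prefactor $C_2\max(1,\alpha)$ and failure probability $(C_1+1)/n$. Although $C_2$ is called universal there, that paper treats $L_\alpha$ and $\gamma_\alpha$ as fixed constants. Its proof gives a prefactor of order $\max(\alpha,L_\alpha/\gamma_\alpha)$, as one sees from its Cases 1 and 2.2. Some dependence on the link is unavoidable (Section 5.1). Thus Theorem 3.2 contains the original result, including its implicit constants. Bound (3.1) can be sharper: for the logistic link, its prefactor grows like $e^{\alpha/2}$ rather than $e^{\alpha}$, up to a power of $\alpha$.

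Because (3.1) is uniform in $\mathbf X$, it also applies to the iterates of the algorithm.

**Corollary 3.4 (Total error).** Under the same hypotheses, for each $t\ge0$, with probability at least $1-n^{-rn}$,
$$d(\mathbf X^t)\le\underbrace{\frac{10L_\alpha}{\gamma_\alpha}\sqrt{\frac{\max(r,t)\,n\log n}{N}}}_{\text{statistical error}}+\underbrace{\sqrt{\frac{12\,\big(f_\Omega(\mathbf X^t)-f_\Omega(\widehat{\mathbf X})\big)_+}{\gamma_\alpha N}}}_{\text{optimization error}} .$$

Theorems 3.5 and 3.6 of [11] assert in addition that the optimization error decays at a specified geometric rate. We do not prove those two statements: Section 5.2 shows that both are false.

## 4 Proof of The Main Theory

Write $\gamma=\gamma_\alpha$, $L=L_\alpha$ and $f=f_\Omega$. The first lemma concerns a single entry. It is a variant of [6, Lemma 2], proved here using Bhattacharyya's angle [4].

**Lemma 4.1.** For all $x,z\in[-\alpha,\alpha]$,
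$$\sum_{y=\pm1}\sqrt{p_y(x)p_y(z)}\le1-\frac{\gamma}{12}(x-z)^2.\tag{4.1}$$
Moreover, $\gamma\le L^2/4$ and $\gamma\alpha^2\le3$.

*Proof.* Average the first two inequalities of Assumption 3.1 with weights $p$ and $1-p$. The terms in $p''$ cancel, and together with the third inequality we get
$$\gamma\le\frac{p'^2}{p(1-p)}\le L^2p(1-p)\le\frac{L^2}4 .$$
Write $p=\sin^2\theta$ with $\theta\in(0,\pi/2)$. Then $4\theta'^2=p'^2/(p(1-p))\ge\gamma$. By the mean value theorem, $u=\theta(x)-\theta(z)$ satisfies $u^2\ge\gamma(x-z)^2/4$. The left side of (4.1) equals $\cos u$. Since $|u|<2$,
$$\cos u\le1-u^2/2+u^4/24\le1-u^2/3 .$$
This proves (4.1). Taking $x=\alpha$ and $z=-\alpha$ in it gives $\gamma\alpha^2\le3$. $\square$

Multiplying over the observations gives a bound for a single matrix. The unobserved entries are accounted for in this step.

**Lemma 4.2.** For every fixed $\mathbf M$ with $\|\mathbf M\|_\infty\le\alpha$,
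$$\mathbb E\exp\Big(\frac{f(\mathbf X^*)-f(\mathbf M)}2\Big)\le\exp\Big(-\frac{\gamma N}{12}\,d(\mathbf M)^2\Big).$$

*Proof.* Let $h_{ij}=\gamma(M_{ij}-X^*_{ij})^2/12\in[0,1]$. The average of these numbers over all $mn$ entries is $\bar h=\gamma\, d(\mathbf M)^2/12$. Given $\Omega$, the signs are independent, so the conditional expectation equals
$$\prod_{(i,j)\in\Omega}\ \sum_{y=\pm1}p_y(X^*_{ij})\sqrt{\frac{p_y(M_{ij})}{p_y(X^*_{ij})}}\ \le\prod_{(i,j)\in\Omega}(1-h_{ij}),$$
by (4.1). The mean of the right side is $\prod_{i,j}\big(1-Nh_{ij}/(mn)\big)$ in model (a) and $(1-\bar h)^N$ in model (b). In model (c) it is at most $(1-\bar h)^N$, by Maclaurin's inequality. Each of these is at most $e^{-N\bar h}$. $\square$

Maclaurin's inequality, needed only for (c), says that among nonnegative vectors with a given mean, the average product of $N$ distinct coordinates is largest at the constant vector. To see this, take a maximizer of least Euclidean norm. As a function of two coordinates $a,b$, the average product has the form $A+B(a+b)+Cab$ with $C\ge0$. If $a\ne b$, replacing both by $(a+b)/2$ would give a maximizer of smaller norm.

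The last lemma reduces the class to finitely many matrices by quantizing the factors, as in [12].

**Lemma 4.3.** There is a set $\mathcal N\subseteq\mathcal C(\alpha,r)$ with $|\mathcal N|\le n^{12rn}$ such that every $\mathbf X\in\mathcal C(\alpha,r)$ satisfies $\|\mathbf X-\mathbf M\|_\infty\le\alpha/n^2$ for some $\mathbf M\in\mathcal N$.

*Proof.* For each $\mathbf X\in\mathcal C(\alpha,r)$, fix a factorization $\mathbf X=\mathbf U\mathbf V$ in which $\mathbf U\in\mathbb R^{m\times r}$ has orthonormal columns. The entries of $\mathbf U$ lie in $[-1,1]$, and those of $\mathbf V=\mathbf U^\top\mathbf X$ lie in $[-\alpha n,\alpha n]$. Cut each of these two intervals into $n^6$ equal pieces, and group the matrices $\mathbf X$ by the pieces containing their $r(m+n)$ factor entries. There are at most $n^{12rn}$ groups. Within a group,
$$\|\mathbf U\mathbf V-\mathbf U'\mathbf V'\|_\infty\le\|(\mathbf U-\mathbf U')\mathbf V\|_\infty+\|\mathbf U'(\mathbf V-\mathbf V')\|_\infty\le\frac{4r\alpha}{n^5}\le\frac{\alpha}{n^2}.$$
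Let $\mathcal N$ contain one matrix from each nonempty group. $\square$

*Proof of Theorem 3.2.* Put $R=rn\log n$, and note that $R>1$. By Lemma 4.2 and Markov's inequality, each $\mathbf M\in\mathcal N$ satisfies
$$\frac{\gamma N}{12}\,d(\mathbf M)^2\le13R+\frac{f(\mathbf M)-f(\mathbf X^*)}2\tag{4.2}$$
except with probability at most $e^{-13R}$. Since $|\mathcal N|\le e^{12R}$, inequality (4.2) holds on all of $\mathcal N$ with probability at least $1-e^{-R}=1-n^{-rn}$. We work on this event.

Given $\mathbf X\in\mathcal C(\alpha,r)$, choose $\mathbf M$ as in Lemma 4.3. There are at most $n^2$ observations and $|(\log p_y)'|\le L$, so $f(\mathbf M)\le f(\mathbf X)+\alpha L$. Also $d(\mathbf X)\le d(\mathbf M)+\alpha/n^2$. Using (4.2), $N\le n^2$ and $\gamma\alpha^2\le3$, we obtain
$$\frac{\gamma N}{12}\,d(\mathbf X)^2\le\frac{\gamma N}{6}\,d(\mathbf M)^2+\frac{\gamma N\alpha^2}{6n^4}\le26R+\alpha L+f(\mathbf X)-f(\mathbf X^*)+1 .$$
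This proves (3.1).

Finally, Lemma 4.1 gives $1/\gamma\le L^2/(4\gamma^2)$, and hence $\alpha\le\sqrt{3/\gamma}\le L/\gamma$. Therefore
$$\frac{12}{\gamma}(27R+\alpha L)\le(81R+12)\frac{L^2}{\gamma^2}\le100R\,\frac{L^2}{\gamma^2}.\tag{4.3}$$
Since $f(\widehat{\mathbf X})\le f(\mathbf X^*)$, (3.2) follows. $\square$

*Proof of Corollary 3.4.* Apply (3.1) and (4.3) with rank $\min(m,\max(r,t))$, for which the class contains both $\mathbf X^*$ and $\mathbf X^t$. Then use $f(\mathbf X^*)\ge f(\widehat{\mathbf X})$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$. $\square$

## 5 Counterexamples

This section justifies the two corrections to [11] mentioned in Section 3. In both examples $m=n$, $\alpha=1$, and every entry is observed once, so $N=n^2$.

### 5.1 The Constant Must Depend on the Link

Suppose that $d(\widehat{\mathbf X})\le C_2\sqrt{rn\log(n)/N}$ held with probability at least $1-(C_1+1)/n$, with $C_1,C_2$ independent of $p$. Take $r=1$, and fix $n$ so large that this gives $d(\widehat{\mathbf X})<1$ with probability at least $2/3$.

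The link $p(x)=1/(1+e^{-\varepsilon x})$ satisfies all the assumptions of [11] for every $\varepsilon>0$. The events $\|\widehat{\mathbf X}-\mathbf J_n\|_F<n$ and $\|\widehat{\mathbf X}+\mathbf J_n\|_F<n$ are disjoint. So the laws of $\mathbf Y$ under $\mathbf X^*=\mathbf J_n$ and $\mathbf X^*=-\mathbf J_n$ would be at total variation distance at least $1/3$. But as $\varepsilon\to0$ both laws tend to the uniform law on $\{\pm1\}^{n\times n}$, a contradiction.

### 5.2 The Claimed Linear Rate Fails

Let $G_t=f(\mathbf X^t)-f(\widehat{\mathbf X})$. In the present setting, Theorems 3.5 and 3.6 of [11] claim for every $t\ge2$ that
$$G_t\le\kappa^tG_0,\tag{5.1}$$
and that, with probability at least $1-(C_1+1)/n$,
$$d(\mathbf X^t)\le C_2\sqrt{\frac{r\log n}{n}}+C_3\sqrt{\frac{\kappa^tG_0}{\gamma n^2}}.\tag{5.2}$$
Here
$$\kappa=1-\min\Big\{\frac12,\ \frac{2\gamma(s^*)^2}{\mu_\alpha D^2k}\Big\}.$$
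The constant $D=4$ is the squared diameter of the set of rank one matrices of unit Frobenius norm. The quantities $k$ and $s^*$ are the number and the sum of the nonzero coefficients when $\widehat{\mathbf X}$ is expanded in such matrices. We use the singular value decomposition, so $k\le r$ and $s^*\ge\|\widehat{\mathbf X}\|_F$.

The example rests on the familiar fact that conditional gradient methods gain at most one rank per step; compare the lower bounds in [7].

**Proposition 5.1.** Take the logistic link, with $L=1$, $\gamma=e/(1+e)^2$ and $\mu_\alpha=1/4$. For any $C_2,C_3>0$ there is an $r$ with the following property. For every sufficiently large multiple $n$ of $r$, there is $\mathbf X^*\in\mathcal C(1,r)$ such that, with probability at least $1-n^{-rn}$, both (5.1) and (5.2) fail at $t=r/2$.

*Proof.* Choose a power of two $r\ge4$ such that
$$2^{-r/2}\le\gamma/25\qquad\text{and}\qquad C_3\sqrt{2^{-r/2}/\gamma}\le1/4 .$$
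Let $\mathbf X^*=\mathbf H\otimes\mathbf J_{n/r}$, where $\mathbf H$ is an $r\times r$ Hadamard matrix. Its entries are $\pm1$, and its $r$ nonzero singular values all equal $n/\sqrt r$. By the Eckart–Young theorem, the squared Frobenius distance from $\mathbf X^*$ to any matrix of rank at most $t$ is at least $\sum_{i>t}\sigma_i(\mathbf X^*)^2$. Hence $d(\mathbf X^t)^2\ge1/2$ at $t=r/2$.

Work on the event of Theorem 3.2, with $n$ large. By (3.2), $\|\widehat{\mathbf X}\|_F\ge n/2$. Therefore $2\gamma(s^*)^2/(\mu_\alpha D^2k)\ge\gamma n^2/(8r)$, and so $\kappa=1/2$. Also $G_0\le f(\mathbf 0)=n^2\log2<n^2$.

It follows that the right side of (5.2) is at most $1/2$ for large $n$, while its left side is at least $1/\sqrt2$. Moreover, (3.1) gives, for large $n$,
$$G_t\ge f(\mathbf X^t)-f(\mathbf X^*)\ge\frac{\gamma n^2}{24}-27rn\log n-1\ge\frac{\gamma n^2}{25}>\kappa^tG_0 .$$
So (5.1) fails as well. $\square$

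## 6 Conclusions

The statistical rate of the rank constrained estimator follows from a scalar inequality, a product formula and a count of grid cells. The same argument bounds the error of every feasible matrix in terms of its likelihood gap. The geometric rate claimed in [11] for the greedy algorithm does not hold, and we have not determined whether that algorithm satisfies a weaker convergence guarantee.
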